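# Asymptotic Dominance Between the Two Kernel Density Estimators for Randomly Right-Censored Samples

Claude

*Autonomous unpublished manuscript*

> A kernel density estimator can be corrected for right censorship either before or after smoothing. This paper asks which smooth censoring distributions make one choice better, in asymptotic integrated squared error, for all smooth lifetime densities with compact support inside the censoring range. First, both orderings are shown to occur for kernels of every order, and an exact criterion is given for order two. Second, correcting before smoothing is shown to be better on each compact interval, at all sufficiently high orders, if and only if the reciprocal $r$ of the censoring survival function extends analytically to a certain disc or half-plane and satisfies $|r(z)|\le r(\operatorname{Re}z)$ there.

*AMS subject classifications.* Primary 62G07; secondary 62N02, 26D10.

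*Key words and phrases.* Random censorship, integrated squared error, higher order kernels, complete Bernstein function, ridge function.

## 1. Introduction

Two kernel estimators of a lifetime density from right-censored data have been available since about 1980. Földes, Rejtő and Winter (1981) smooth the product-limit estimator, which amounts to weighting the uncensored observations and then smoothing. Blum and Susarla (1980) smooth first and weight afterwards. Call these estimators $f_n$ and $f_n^*$.

Marron and Padgett (1987) showed that the two integrated squared errors have the same variance component and different bias components. They observed that either bias can be the smaller, depending on the lifetime density and the censoring distribution, and they gave a heuristic reason to prefer $f_n$. These two ingredients are not equally hard to learn. The censoring distribution is often set by the design of the study, and it can be estimated at the rate $n^{-1/2}$. The derivatives of the density cannot. It is therefore natural to ask when the censoring distribution *alone* decides the comparison.

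The closest earlier work appears to be that of Jones (1991), who found that weighting before smoothing has the better asymptotic mean integrated squared error properties for length-biased data. There the weight is the single function $x$. The bias of $f_n^*$ also has the form studied by Hjort and Glad (1995), whose estimator improves on the ordinary one for densities near a chosen start. Here the weight is an arbitrary smooth survival function, and the improvement must hold for all smooth densities at once.

Section 2 gives the assumptions. In Section 3 the order $k$ of the kernel is fixed. When the error is integrated over the whole support of a smooth compactly supported density, $f_n$ is always better under exponential, uniform or Gompertz censoring. For a class of heavy-tailed censoring distributions $f_n^*$ is always better, and this remains true for the truncated error used by Marron and Padgett. For $k=2$ a necessary and sufficient condition is found.

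Section 4 contains the main result. The censoring distributions that favor $f_n$ at high orders are characterized by the ridge property from the theory of analytic characteristic functions. The proofs are collected in Section 5.

## 2. The estimators

Let $X_1^0,\dots,X_n^0$ be i.i.d. positive lifetimes with distribution function $F^0$ and density $f^0$. Let $U_1,\dots,U_n$ be i.i.d. positive censoring times, independent of the lifetimes, with continuous distribution function $H$. The data are $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1_{[X_i^0\le U_i]}$. Write
$$H^*=1-H,\qquad T_H=\sup\{t:H(t)<1\},\qquad r=1/H^*,\qquad \mu=r'/r .$$
Thus $\mu$ is the censoring hazard rate. Throughout, $H$ is infinitely differentiable on $(0,T_H)$, and each $x^jH^{(j)}(x)$ is bounded near $0$.

With $Y(t)=\#\{i:X_i\ge t\}$, the product-limit estimator of $H^*$ and its Blum–Susarla modification are
$$\hat H_n(t)=\prod_{X_i<t}\Big(1-\frac1{Y(X_i)}\Big)^{1-\Delta_i},\qquad H_n^*(t)=\prod_{X_i<t}\Big(1+\frac1{Y(X_i)}\Big)^{\Delta_i-1}.$$
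Put $K_h(x)=h^{-1}K(x/h)$. The density estimators are
$$f_n(x)=\frac1n\sum_{j=1}^n\frac{\Delta_jK_h(x-X_j)}{\hat H_n(X_j)},\qquad f_n^*(x)=\frac1n\sum_{j=1}^n\frac{\Delta_jK_h(x-X_j)}{H_n^*(x)}.\tag{2.1}$$
The kernel $K$ is bounded, supported on $[-1,1]$, and of order $k\ge2$. That is, $\int K=1$, $\int x^jK=0$ for $0<j<k$, and $\int x^kK=\kappa\ne0$.

The error criterion is $\operatorname{ISE}(\hat f)=\int_0^T(\hat f-f^0)^2$, where $T<T_H$. Two cases are considered.

* *Truncated case.* The density has $k$ continuous derivatives on the real line, including the origin, and $0<F^0(T)<1$. This is the setting of Marron and Padgett with weight function $1_{[0,T]}$.
* *Untruncated case.* The density is infinitely differentiable, with compact support in $(0,T)$.

In both cases the quantities
$$J=\int_0^T\big[(f^0)^{(k)}\big]^2,\qquad J^*=\int_0^T\Big[\frac{(f^0H^*)^{(k)}}{H^*}\Big]^2$$
are finite and positive.

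## 3. Kernels of a given order

The first theorem reduces the comparison to one between $J$ and $J^*$. Its truncated case is essentially due to Marron and Padgett.

**THEOREM 3.1.** *Let $h=cn^{-1/(2k+1)}$ with $c>0$, and let $a=(\int K^2)(\int_0^Tf^0/H^*)$. In either case of Section 2,*
$$n^{2k/(2k+1)}\operatorname{ISE}(f_n)\to a/c+c^{2k}(\kappa/k!)^2J\quad\text{in probability}.$$
*The same holds for $f_n^*$, with $J^*$ in place of $J$.*

The sign of $J^*-J$ thus orders the two limits for every $c$. When each estimator uses its best $c$, the ratio of the limits is $(J^*/J)^{1/(2k+1)}$.

Let $I\subset(0,T_H)$ be an interval. Say that $f_n$ *dominates* $f_n^*$ on $I$ if $J\le J^*$, in the untruncated case, for every infinitely differentiable density with compact support in $I$. The dominance is *strict* if the inequality is always strict. Dominance of $f_n^*$ is defined by the reverse inequality. When no interval is named, $I=(0,T_H)$.

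**THEOREM 3.2.** *Under the conditions of Section 2, the following hold for each $k\ge2$.*

(i) *Suppose that*
$$\mu(x)=\int_0^\infty\frac{\eta(s)}{(x+s)^2}\,ds\quad\text{for some measurable }\eta\text{ with }0\le\eta\le k.\tag{3.1}$$
*Then $J^*\le J$ for every density, in both the truncated and the untruncated case. The inequality is strict unless $H^*(x)=(1+x/c)^{-k}$ for some $c>0$.*

(ii) *Suppose that, for some probability measure $\nu$ on $[0,\infty)$,*
$$r(x)=\int e^{sx}\,\nu(ds),\qquad 0<x<T_H.\tag{3.2}$$
*Then $f_n$ strictly dominates $f_n^*$.*

(iii) *If $f_n$ dominates, then $r^{1/k}$ is convex. If $f_n^*$ dominates, then $r^{1/k}$ is concave. Each dominates the other if and only if $H^*(x)=(1+x/c)^{-k}$ for some $c>0$.*

(iv) *In the truncated case with $\mu(T)>0$, there is a density for which $J^*<J$.*

**REMARK 3.1.** Condition (3.1) says that $r^{1/k}$ is a complete Bernstein function [Schilling, Song and Vondraček (2012), Chapter 6]. It holds for the Pareto law $H^*=(1+x/c)^{-\gamma}$ with $\gamma\le k$, by taking $\eta=\gamma1_{(c,\infty)}$. A heavy tail is unavoidable: by (iii), dominance of $f_n^*$ forces $EU_1^k=\infty$.

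Condition (3.2) holds for exponential, uniform $(0,T_H)$ and Gompertz censoring. Here $\nu$ is respectively a point mass, an exponential law and a scaled Poisson law. The condition is preserved when independent causes of censoring compete, since the measures are then convolved.

**REMARK 3.2.** Parts (i) and (iv) run against the heuristic preference for $f_n$. For the truncated error with $\mu(T)>0$, only $f_n^*$ can be better for all densities. This ordering survives automatic bandwidth selection. Take $k=2$, and impose the assumptions of Theorems 3.1 and 4.1 of Marron and Padgett with $\varepsilon<1/5$. Those theorems show that the ratio of the errors of the two cross-validated estimators tends almost surely to $(J^*/J)^{1/5}$.

**REMARK 3.3.** For generalized Pareto censoring, the possible gains in the untruncated case can be found exactly. Let $H^*=(y/c)^{-\gamma}$, where $y=c+x$ if $\gamma>0$ and $y=c-x$ if $\gamma<0$. Make the substitution $f^0=y^{k-1/2}\phi(\log y)$, which is standard for Hardy–Rellich inequalities [compare Gesztesy, Littlejohn, Michael and Wellman (2018)]. Plancherel's theorem gives
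$$J^*=\int P_\gamma|\hat\phi|^2,\qquad J=\int P_0|\hat\phi|^2,\qquad P_\gamma(\xi)=\prod_{j=1}^k\big[(j-\tfrac12-\gamma)^2+\xi^2\big].$$

Arrange the numbers $|j-\frac12-\gamma|$ as $d_1\le\dots\le d_k$. If $0<\gamma<k$, then $d_j\le j-\frac12$, strictly for $j=k$. If $\gamma\notin[0,k]$, then $d_j>j-\frac12$. So for $\gamma\ne k$ the ratio $P_\gamma/P_0$ is strictly monotone in $|\xi|$ and tends to $1$. Dilating $\phi$ shows that the values of $J^*/J$ fill the open interval between
$$1\quad\text{and}\quad\prod_{j=1}^k\Big(1-\frac{2\gamma}{2j-1}\Big)^2 .$$

For $k=2$, the best error of $f_n^*$ is therefore between $1$ and $25^{1/5}\approx1.90$ times that of $f_n$ under uniform censoring. For $\gamma=1$ the factor lies between $9^{-1/5}\approx0.64$ and $1$. For $\gamma=\frac12$ or $\frac32$ it can be arbitrarily close to $0$.

For second order kernels, the gap between the necessary and the sufficient conditions can be closed. Let $\rho=r^{1/2}$, and on the open set $\{\rho''\ne0\}$ define
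$$\ell=\log|\rho^3\rho''|,\qquad W=\tfrac14(\ell''+\mu\ell').$$

**THEOREM 3.3.** *Let $k=2$. Then $f_n$ dominates $f_n^*$ if and only if $\rho$ is convex and*
$$\psi''=W\psi\ \text{ has a positive solution on each component of }\{\rho''\neq0\}.\tag{3.3}$$
*Likewise, $f_n^*$ dominates $f_n$ if and only if $\rho$ is concave and (3.3) holds.*

Testing an integral inequality by a positive solution goes back to Jacobi. See Ghoussoub and Moradifam (2011) for its use with Hardy–Rellich inequalities.

**REMARK 3.4.** Under Weibull censoring, $H^*=\exp(-x^\alpha)$, with $k=2$, the estimator $f_n$ dominates exactly when $1\le\alpha\le3$. For other $\alpha$ neither dominates.

To see this, put $t=\alpha x^\alpha$. Then $\rho''/\rho=t(t+2\alpha-2)/(4x^2)$, which changes sign if $\alpha<1$ and is positive otherwise. For $\alpha\ge1$, with $s=t/(t+2\alpha-2)$,
$$1+4x^2W=3-\alpha+\alpha s\,[\alpha(1-s)+t-1]+(3\alpha-4)t+2t^2 .$$
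If $\frac32\le\alpha\le3$, this is positive because $1-s\ge(1+t)^{-1}\ge1-t$. If $1\le\alpha\le\frac32$, it is at least $3-2\alpha+4(\alpha-1)t+2t^2$ for $t\le1$, and at least $2t^2-t$ for $t\ge1$. So $W>-1/(4x^2)$ for $1\le\alpha\le3$, and Sturm comparison with $\sqrt x$ gives (3.3). If $\alpha>3$, then $x^2W\to(2-\alpha)/4<-\frac14$ as $x\to0$, and every solution oscillates.

## 4. Kernels of high order

Conditions (3.1) and (3.2) both make $H$ analytic. It will now be seen that this cannot be avoided if the ordering is to persist as the order of the kernel grows.

Let $\Omega$ be the open disc in the complex plane with diameter $(0,T_H)$, or the right half-plane if $T_H=\infty$. Call a positive function $\varphi$ on $(0,T_H)$ a *ridge function* if it extends analytically to $\Omega$ and
$$|\varphi(z)|\le\varphi(\operatorname{Re}z),\qquad z\in\Omega .$$
Call it a *strict* ridge function if the inequality is strict for nonreal $z$. On strips, this is the classical property of moment generating functions studied by Linnik and Ostrovskii (1977).

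**THEOREM 4.1.** *Under the conditions on $H$ in Section 2, the following are equivalent.*

(a) *For each compact interval $I\subset(0,T_H)$, there are infinitely many orders $k$ at which $f_n$ dominates $f_n^*$ on $I$.*

(b) *For each such $I$, there is a $k_0(I)$ such that $f_n$ strictly dominates $f_n^*$ on $I$ at every order $k\ge k_0(I)$.*

(c) *$1/H^*$ is a ridge function.*

**THEOREM 4.2.** *Under the same conditions, interchange $f_n$ and $f_n^*$ in* (a) *and* (b). *If* (a) *holds, then $H^*$ is a ridge function. If $H^*$ is a strict ridge function, then* (b) *holds.*

**REMARK 4.1.** The asymmetry between the theorems is real. Under exponential censoring both $H^*$ and $1/H^*$ are ridge functions, and $f_n$ is strictly better. In general, the term that decides the comparison where the ridge inequality is an equality favors $f_n$; see (5.9).

**REMARK 4.2.** If $H$ is not real analytic on $(0,T_H)$, then there is an interval on which neither estimator dominates at any large order. This happens, for example, when there is an initial period without censoring.

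Suppose instead that censoring is exponential with a random rate $\Theta>0$ whose law is not concentrated on an arithmetic progression. Then $H^*(z)=Ee^{-z\Theta}$ is a strict ridge function. So arbitrarily slight heterogeneity of this kind reverses the ordering found for exponential censoring, on each compact interval and at high enough orders.

**REMARK 4.3.** For Weibull censoring, (c) says that $\cos(\alpha\theta)/\cos^\alpha\theta\le1$ for $0<\theta<\pi/2$. This ratio starts at $1$ and has derivative $-\alpha\sin((\alpha-1)\theta)/\cos^{\alpha+1}\theta$. It is unbounded above if $3<\alpha<5$, and it exceeds $1$ at $\theta=2\pi/\alpha$ if $\alpha>4$. Hence (c) holds exactly for $1\le\alpha\le3$, the same range as in Remark 3.4. For $\alpha<1$, $H^*$ is a strict ridge function.

**REMARK 4.4.** These theorems concern the sign of $J^*-J$ and not the size of the gain. They leave two matters open: an exact criterion at a fixed order $k>2$, and the case of Theorem 4.2 in which the ridge inequality holds but is not strict.

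## 5. Proofs of theorems

Below, $C$ is a constant that may change from line to line, $\|\cdot\|$ is the $L^2$ norm, and $f$ stands for $f^0$. Since $J$ and $J^*$ are quadratic, test densities need not be normalized.

**PROOF OF THEOREM 3.1.** Let $\hat f$ be either estimator. Let $\bar f$ be obtained from it by putting $H^*$ in place of $\hat H_n$ or $H_n^*$ in (2.1). The effect of this change is controlled by the following lemma.

**LEMMA 1.** $\int_0^T(\hat f-\bar f)^2=O_p(n^{-1}\log^2n)$.

Since this is $o_p(1/(nh))$, it suffices to treat $\bar f$. Its mean is $K_h*f$ or $[K_h*(fH^*)]/H^*$. The function $fH^*$ has $k$ continuous derivatives near $[0,T]$, because $f^{(k-j)}(x)=o(x^j)$ at the origin. By Taylor's theorem, the integrated squared bias is asymptotic to $h^{2k}(\kappa/k!)^2$ times $J$ or $J^*$.

Next, $\bar f$ is an average of $n$ i.i.d. elements of $L^2[0,T]$, bounded pointwise by $C\Delta_j|K_h(x-X_j)|$. Their squared norms are $O(1/h)$. Their covariance operator $\Sigma$ has bounded norm by Young's inequality, and $h\operatorname{tr}\Sigma\to a$. Thus $\|\bar f-E\bar f\|^2$ has mean asymptotic to $a/(nh)$ and variance at most
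$$Cn^{-3}h^{-2}+2n^{-2}\operatorname{tr}\Sigma^2=O(n^{-2}h^{-1}).$$
The cross term with the bias has mean zero and variance $O(h^{2k}/n)$. Both variances are $o((nh)^{-2})$. □

**PROOF OF LEMMA 1.** In the truncated case, $\hat H_n$ and $H_n^*$ are uniformly $n^{1/2}$-consistent on a neighborhood of $[0,T]$ [Breslow and Crowley (1974)]. Hence $|\hat f-\bar f|\le O_p(n^{-1/2})\,n^{-1}\sum_j\Delta_j|K_h(x-X_j)|$, and the result follows.

In the untruncated case the risk set is exhausted before $T$. Write $\bar F=1-F^0$, $\Lambda=\log r$, $Z=\max_iX_i$ and
$$A(t)=\sum_{X_i\le t}\frac{1-\Delta_i}{Y(X_i)}.$$
The process $M(t)=A(t)-\Lambda(t\wedge Z)$ is a martingale [Gill (1983)]. Hence $EA(T)\le\Lambda(T)$ and
$$EM(t)^2=\int_0^tE\big[1_{[Y>0]}/Y\big]\,d\Lambda\le \frac C{n\bar F(t)} .$$
Let $G$ be $\hat H_n$ on $[0,Z]$ or $H_n^*$ on $[0,T]$. Expanding the logarithms gives $1\le1/G\le e^{2A(T)}=O_p(1)$, and also $|\log G(t)+A(t-)|\le A(T)/Y(t)$ for $t\le Z$.

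Choose $t_m$ with $\bar F(t_m)=2^{-m}$ for those $m\geq1$ with $2^{-m}\ge n^{-1}\log^2n$, and let $t^*$ be the last of these points. Doob's inequality at each $t_m$ gives $E\sup_{t\le t^*}n\bar F(t)M(t)^2=O(\log n)$. Chebyshev's inequality at each $t_m$ gives $Y\ge n\bar F/C$ on $[0,t^*]$ with probability tending to one. Beyond $t^*$ we have $n\bar F\le2\log^2n$. So, uniformly on the domain of $G$,
$$|1/G-1/H^*|\le O_p(\log n)\,\epsilon_n,\qquad \epsilon_n=\min\{1,(n\bar F)^{-1/2}\}.$$
It follows that $|\hat f-\bar f|\le O_p(\log n)D$, where
$$D(x)=n^{-1}\sum_j\Delta_j[\epsilon_n(x)+\epsilon_n(X_j)]\,|K_h(x-X_j)|.$$

The Landau–Kolmogorov inequality $\|g^{(j)}\|_\infty^2\le C_j\|g\|_\infty\|g^{(2j)}\|_\infty$, applied to $\bar F$ on $[x,\infty)$, gives $|f^{(j)}(x)|\le C_j\bar F(x)^{1/2}$ for all $j\ge0$. By Taylor's theorem, $f(t)\le C(\bar F(x)^{1/2}+h^{2k})$ for $|t-x|\le h$. For such $t$ we get $f(t)[\epsilon_n(x)+\epsilon_n(t)]\le Cn^{-1/2}$. Therefore $ED(x)\le Cn^{-1/2}$ and $\operatorname{var}D(x)\le Cn^{-3/2}h^{-1}\le C/n$, so that $E\int_0^TD^2=O(1/n)$. □

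**PROOF OF THEOREM 3.2.** (i) The idea is to add the components of (3.1) in decreasing order of $s$. For $t>0$, put
$$\mu_t(x)=\int_t^\infty\frac{\eta(s)\,ds}{(x+s)^2},\qquad r_t(x)=\exp\int_0^x\mu_t,\qquad \mathcal E(t)=\int_0^Tr_t^2\big[(f/r_t)^{(k)}\big]^2 .$$
As $t\to\infty$, $r_t\to1$ in $C^k[0,T]$, so $\mathcal E(t)\to J$. As $t\to0$, $r_t\to r$ in $C^k$ on compact subsets of $(0,T]$, so $J^*\le\liminf\mathcal E(t)$ by Fatou's lemma.

The function $\mathcal E$ is locally Lipschitz. Write $y=x+t$, $g=f/r_t$ and $\Phi=(g/y)^{(k-1)}$. Then $g^{(k)}=y\Phi'+k\Phi$ and $\Phi(0)=0$. For almost every $t$ we have $\partial_t\log r_t=\eta(t)(y^{-1}-t^{-1})$, and so
$$\begin{aligned}\mathcal E'(t)&=2\eta(t)\int_0^Tr_t^2\,g^{(k)}\big[g^{(k)}/y-(g/y)^{(k)}\big]\\&=2k\eta(t)\int_0^Tr_t^2\big(\Phi\Phi'+k\Phi^2/y\big)\\&=k\eta(t)\Big\{r_t(T)^2\Phi(T)^2+2\int_0^Tr_t^2\Phi^2\,(k/y-\mu_t)\Big\}.\end{aligned}\tag{5.1}$$
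Now $k/y-\mu_t=\int_t^\infty(k-\eta(s))(x+s)^{-2}ds\ge0$. Hence $\mathcal E$ is nondecreasing, and $J^*\le J$.

Since $\Phi\not\equiv0$, equality requires that $\eta=k$ a.e. on $(t,\infty)$ for almost every $t$ with $\eta(t)>0$. Then $\eta=k1_{(c,\infty)}$ a.e. and $\mu=k/(x+c)$. Here $c>0$ because $\mu$ is integrable at the origin.

(ii) Put $g=f/r$ and $\partial=d/dx$. Then $f^{(k)}=\int e^{sx}(\partial+s)^kg\,\nu(ds)$. Write $g_{st}=e^{(s+t)x/2}g$. The Schwarz inequality and Plancherel's theorem give
$$J\le\iint\big\|e^{(s+t)x/2}(\partial+s)^kg\big\|^2\nu(ds)\nu(dt)=\iiint\Big[\xi^2+\frac{(s-t)^2}4\Big]^k|\hat g_{st}|^2d\xi\,\nu(ds)\nu(dt),$$
whereas
$$J^*=\iint\big\|e^{(s+t)x/2}\partial^kg\big\|^2\nu(ds)\nu(dt)=\iiint\Big[\xi^2+\frac{(s+t)^2}4\Big]^k|\hat g_{st}|^2d\xi\,\nu(ds)\nu(dt).$$
We have $|s-t|\le s+t$, strictly when $s,t>0$. Since $r$ is not constant, $\nu(0,\infty)>0$, and so $J<J^*$.

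(iii) By Leibniz's rule,
$$r(f/r)^{(k)}=f^{(k)}-k\mu f^{(k-1)}+\tbinom k2(\mu^2-\mu')f^{(k-2)}+\cdots.\tag{5.2}$$
Squaring and integrating by parts gives
$$J^*-J=\int p\,[f^{(k-1)}]^2+\sum_{j\le k-2}\int q_j[f^{(j)}]^2,$$
where the $q_j$ are smooth and
$$p=k^2\mu^2+k\mu'-k(k-1)(\mu^2-\mu')=k^3(r^{1/k})''/r^{1/k}.$$
Take $f=\phi\cdot(1+\cos\omega x)$, with $\phi\ge0$ smooth and compactly supported. As $\omega\to\infty$, $\omega^{2-2k}(J^*-J)\to\frac12\int p\phi^2$. This proves the first two assertions. If each estimator dominates, then $r^{1/k}$ is linear, so $H^*=(1+x/c)^{-k}$. Conversely, for this law (5.1) vanishes in the untruncated case, and $r_t=r$ for $t\le c$. Hence $J^*=J$.

(iv) Take $f(x)=\phi((x-T)/\delta)$, where $\phi\ge0$ is smooth and compactly supported, $\phi(0)>0$ and $\phi^{(k-1)}(0)\ne0$. By (5.2), as $\delta\to0$,
$$J^*-J=-2k\int_0^T\mu f^{(k)}f^{(k-1)}+O(\delta^{3-2k})=-k\mu(T)\,\phi^{(k-1)}(0)^2\,\delta^{2-2k}+O(\delta^{3-2k}).$$
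This is negative for small $\delta$. □

**PROOF OF THEOREM 3.3.** Let $V=\rho''/\rho=\mu'/2+\mu^2/4$. For $k=2$, the integration by parts above gives $J^*-J=Q(f)$, where
$$Q(f)=\int\big(8Vf'^2+qf^2\big),$$
$$q=\mu^4+4\mu^2\mu'+\mu'^2-\mu'''=16V^2-2V''+2\mu V'-4\mu'V .$$
The form $Q$ makes sense for Lipschitz functions with compact support, and $Q(|f|)=Q(f)$. By mollification, $Q$ has one sign on smooth densities if and only if it has that sign on all of $C_c^\infty(0,T_H)$. By Theorem 3.2(iii), we may assume that $\varepsilon V\ge0$, where $\varepsilon=\pm1$. It remains to show that $\varepsilon Q\ge0$ is equivalent to (3.3).

Suppose first that $f$ has compact support in $\{V\ne0\}$. Put $\psi=|8V|^{1/2}f$ and $b=V'/(2V)$. Then $V''/V=2b'+4b^2$ and $\ell'=2(b+\mu)$, so
$$\varepsilon Q(f)=\int\Big[\psi'^2+\Big(b'+b^2+\frac q{8V}\Big)\psi^2\Big]=\int(\psi'^2+W\psi^2).$$
By Jacobi's criterion [Hartman (1964), Section XI.6], the last form is nonnegative on the test functions of an open interval if and only if $\psi''=W\psi$ has a positive solution there. So (3.3) is necessary, and it is sufficient for such $f$.

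For general $f$, let $f_\delta=f\,\theta(|V|/\delta)$, where $\theta$ is smooth, equal to $0$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. Since $V$ is smooth and of one sign, $V'^2\le C|V|$ on the support of $f$. Hence
$$\int|V|f^2\big[\theta(|V|/\delta)'\big]^2\le C\operatorname{meas}\{x\in\operatorname{supp}f:\delta\le|V|\le2\delta\}\to0 .$$
Moreover $q=0$ a.e. on $\{V=0\}$, because $V'$ and $V''$ vanish at every nonisolated zero of $V$. Therefore $\varepsilon Q(f)=\lim\varepsilon Q(f_\delta)\ge0$. □

**PROOF OF THEOREMS 4.1 AND 4.2 (NECESSITY).** Clearly (b) implies (a). Assume (a), in either version. Given a compact interval in $(0,T_H)$, apply (a) to a slightly larger one and mollify. For infinitely many $k$, the inequality between $J$ and $J^*$ then holds for all nonnegative $f$ supported in the given interval and having $k$ square integrable weak derivatives. An affine change of variable multiplies $J$ and $J^*$ by the same factor, so we take the interval to be $[-1,1]$.

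For real $\phi\in C^\infty[-1,1]$, define
$$A_k\phi=N_k^{-1}\big[(x^2-1)^k\phi\big]^{(k)},$$
where $N_k>0$ is chosen so that $A_k1$ has norm one in $L^2[-1,1]$. Put $\phi_j=\phi^{(j)}(0)/j!$. The complex plane enters through the following lemma.

**LEMMA 2.** *Suppose that $\|A_k\phi\|$ is bounded along a sequence $k\to\infty$. Then $\sum\phi_j^2<\infty$. Along that sequence, for every continuous $v\ge0$,*
$$\liminf\int_{-1}^1v\,(A_k\phi)^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}v(\cos\theta)\Big|\sum_{j\ge0}\phi_je^{ij\theta}\Big|^2d\theta .$$
*If $\phi$ is a polynomial, the integrals on the left converge to the right side.*

Consider Theorem 4.1. For a real polynomial $P$, take $f=r(1-x^2)^kP^2$ on $[-1,1]$. The inequality $J\le J^*$ becomes
$$\int[A_k(rP^2)]^2\le\int r^2[A_k(P^2)]^2 .\tag{5.3}$$
Take $P=1$ and return to the original interval, say $[x_0-\delta,x_0+\delta]$. Lemma 2 gives
$$\sum_{j\ge0}\big[\delta^jr^{(j)}(x_0)/j!\big]^2\le r(x_0+\delta)^2 .$$
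These bounds are locally uniform in $x_0$, so $r$ is real analytic. Its Taylor series at $x_0$ converges for $|z-x_0|<\delta$, and by the identity theorem it equals $r$ on the diameter. An increasing sequence of such discs exhausts $\Omega$, so $r$ extends analytically to $\Omega$.

For general $P$, (5.3) and Lemma 2 now give
$$\int_{-\pi}^\pi\big[\,|r(e^{i\theta})|^2-r(\cos\theta)^2\big]\,|P(e^{i\theta})|^4\,d\theta\le0 .$$
By the Fejér–Riesz theorem, $|P(e^{i\theta})|^2$ can be any nonnegative cosine polynomial. It can therefore approximate any nonnegative even continuous function. The expression in brackets is even and continuous, so it is nonpositive. Every nonreal point of $\Omega$ lies on a circle whose diameter is a compact subinterval of $(0,T_H)$. This proves (c).

For Theorem 4.2, take $f=(1-x^2)^kP^2$. The inequality $J^*\le J$ becomes
$$\int r^2[A_k(H^*P^2)]^2\le\int[A_k(P^2)]^2 .$$
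With $P=1$ this gives $\|A_kH^*\|\le1$, so $H^*$ extends analytically to $\Omega$ as before. For general $P$, Lemma 2 and the same approximation give $r(\cos\theta)|H^*(e^{i\theta})|\le1$. □

**PROOF OF LEMMA 2.** Let $L_m$ be the orthonormal Legendre polynomials, with leading coefficients $l_m$. They satisfy
$$xL_m=a_{m+1}L_{m+1}+a_mL_{m-1},\qquad a_m=l_{m-1}/l_m\to\tfrac12 .\tag{5.4}$$
We have $A_k1=L_k$, and $A_k\phi$ is orthogonal to $L_m$ for $m<k$.

By Rodrigues' formula for ultraspherical polynomials, $(1-x^2)^kL_{k+j}^{(k)}$ is a constant multiple of $[(1-x^2)^{k+j}]^{(j)}$. Integrating by parts $k$ times, and then $j$ times, gives
$$\langle A_k\phi,L_{k+j}\rangle=b_{kj}\int\frac{\phi^{(j)}}{j!}\,d\pi_{k+j}.$$
Here $\pi_m$ is the probability measure with density proportional to $(1-x^2)^m$, and $b_{kj}$ does not depend on $\phi$. Taking $\phi=x^j$ and comparing leading coefficients shows that
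$$b_{kj}=\frac{l_k}{l_{k+j}}\prod_{i=1}^j\frac{2k+i}{k+i}\to1 .$$
Since $\pi_m$ concentrates at $0$, it follows that $\langle A_k\phi,L_{k+j}\rangle\to\phi_j$ for each $j$.

Embed $L^2[-1,1]$ isometrically in $L^2(d\theta/2\pi)$ by $L_{k+j}\mapsto e^{ij\theta}$, $j\ge-k$. Along the given sequence, $A_k\phi$ converges weakly to $\sum\phi_je^{ij\theta}$. If $\phi$ is a polynomial it converges in norm, because only the terms $0\le j\le\deg\phi$ occur.

By (5.4), multiplication by $x$, extended by zero off the range of the embedding, converges strongly to multiplication by $\cos\theta$. By polynomial approximation, the function $v^{1/2}$ of these self-adjoint operators also converges strongly. Hence $v^{1/2}A_k\phi$ converges weakly to $v(\cos\theta)^{1/2}\sum\phi_je^{ij\theta}$, and in norm if $\phi$ is a polynomial. Weak lower semicontinuity of the norm finishes the proof. □

**PROOF OF THEOREMS 4.1 AND 4.2 (SUFFICIENCY).** We use the Weyl calculus with $k$ as a large parameter. Let $\lambda=(k^2+\xi^2)^{1/2}$ and $\|u\|_s=\|\lambda^s\hat u\|$. Let $S^m$ be the class of symbols $\sigma(x,\xi)$ with $|\partial_x^i\partial_\xi^j\sigma|\le C_{ij}\lambda^{m-j}$ uniformly in $k$. Write $\operatorname{Op}(\sigma)$ for the Weyl operator, whose adjoint is $\operatorname{Op}(\bar\sigma)$, and put $\{\sigma,\tau\}=\sigma_\xi\tau_x-\sigma_x\tau_\xi$.

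The following facts are Theorems 18.5.4, 18.6.3 and 18.6.8 of Hörmander (1985) for the metric $dx^2+\lambda^{-2}d\xi^2$. The structure constants of this metric do not depend on $k$, so the facts hold uniformly in $k$. The third is the inequality of Fefferman and Phong (1978).

(W1) If $\sigma\in S^m$ and $\tau\in S^{m'}$, then $\operatorname{Op}(\sigma)\operatorname{Op}(\tau)$ has symbol $\sigma\tau+\frac1{2i}\{\sigma,\tau\}$ modulo $S^{m+m'-2}$.

(W2) If $\sigma\in S^m$, then $\|\operatorname{Op}(\sigma)u\|_{s-m}\le C\|u\|_s$.

(W3) If $0\le\sigma\in S^2$, then $\langle\operatorname{Op}(\sigma)u,u\rangle\ge-C\|u\|^2$.

Rescale $I$ to $[-1,1]$, and choose $R>1$ so that $\{|z|\le R\}$ lies in the rescaled $\Omega$. Let $\chi$ be smooth on $\mathbb C$, with $0\le\chi\le1$, equal to $1$ near the closed unit disc, and with compact support in $\{|z|<R\}$. Functions of $z$ are regarded as symbols through
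$$z=x+iy,\qquad y=-k/\xi,$$
with $z=\infty$ when $\xi=0$. On the support of $\chi$ we have $|\xi|\ge k/R$, so $\chi$ times any smooth function of $z$ belongs to $S^0$. Both $k$ and $\xi$ belong to $S^1$.

**LEMMA 3.** *Let $\varphi$ be analytic near $\{|z|\le R\}$ and real on the real axis, and let $v$ be real and smooth on $[-R,R]$. For real $g\in C^\infty(\mathbb R)$ supported in $[-1,1]$, put $u=g^{(k-1)}$. Then, uniformly in $g$ and in large $k$,*
$$\int v\,[(\varphi g)^{(k)}]^2=\langle\operatorname{Op}(\chi\sigma)u,u\rangle+O(\|u\|^2),\tag{5.5}$$
*where*
$$\sigma=\xi^2v(x)|\varphi(z)|^2-kv(x)|\varphi'(z)|^2-kv'(x)\operatorname{Re}\big(\overline{\varphi(z)}\varphi'(z)\big).\tag{5.6}$$
*Moreover,*
$$k\langle\operatorname{Op}(\chi)u,u\rangle=k\|u\|^2+O(\|u\|^2).\tag{5.7}$$

Suppose that a difference $\tau$ of two symbols (5.6) satisfies $\tau\ge\delta k$ for $|z|\le R$, with $\delta>0$ fixed. Applying (W3) to $\chi(\tau-\delta k)$ and using (5.7) gives
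$$\langle\operatorname{Op}(\chi\tau)u,u\rangle\ge(\delta k-C)\|u\|^2 .\tag{5.8}$$
For large $k$, the corresponding difference of the integrals (5.5) is then positive for every $g\neq0$.

Assume that $r$ is a ridge function, and put $g=f/r$. Then $J^*$ and $J$ correspond to $(v,\varphi)=(r^2,1)$ and $(1,r)$. The symbol of $J^*-J$ is
$$\tau=k^2\beta(z)+k|r'(z)|^2,\qquad \beta(z)=\frac{r(x)^2-|r(z)|^2}{y^2}\ge0 .\tag{5.9}$$
The function $\beta$ extends smoothly to the real axis, where it equals $r^2\mu'$. Thus $\mu$ is nondecreasing. It is also nonnegative, analytic and not identically zero, so $r'>0$ at all real points of $\Omega$.

If $\beta(z)=0$ at a nonreal point, then $r(x)^2-|r(z)|^2$ has a minimum there. Differentiating in $x$ gives $\operatorname{Re}(\overline{r(z)}r'(z))=r(x)r'(x)>0$, so $r'(z)\ne0$. By compactness, $\beta+|r'|^2\ge\delta>0$ for $|z|\le R$. Hence $\tau\ge\delta k$, and (5.8) proves that (c) implies (b).

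Assume instead that $H^*$ is a strict ridge function, and put $g=f$. Now $J$ and $J^*$ correspond to $(v,\varphi)=(1,1)$ and $(r^2,H^*)$. The symbol of $J-J^*$ is $k^2\beta^*(z)+O(k)$, where
$$\beta^*(z)=y^{-2}\big[1-|H^*(z)|^2/H^*(x)^2\big].$$
This is positive off the real axis, and it equals $(\log H^*)''$ on the axis. It suffices to show that the latter is positive.

Strictness excludes an affine $\log H^*$. So near a real point $x_0$ the first nonlinear term of $\log H^*$ is $c(z-x_0)^N$, with $N\ge2$ and real $c\ne0$. Letting $z\to x_0$ along rays in the ridge inequality gives $c\cos N\theta\le c\cos^N\theta$ for all $\theta$. The choice $\theta=\pi/N$ forces $c>0$, and $\theta=2\pi/N$ then excludes $N\ge3$. Hence $(\log H^*)''(x_0)>0$. So $\beta^*$ is bounded away from zero for $|z|\le R$, and (5.8) applies for large $k$. □

**PROOF OF LEMMA 3.** Write $O_s$ for a function whose norm $\|\cdot\|_s$ is at most $C\|u\|$.

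*Step 1: a resolvent bound.* Let $m\ge1$ and $\psi=g^{(m-1)}$. Then $\psi$ is orthogonal to all polynomials of degree less than $m-1$. The Legendre operator has eigenvalues $j(j+1)$, so $\int(1-x^2)\psi'^2\ge m(m-1)\int\psi^2$. Therefore
$$\|(xg)^{(m)}\|^2=\int(x\psi'+m\psi)^2=\int x^2\psi'^2+m(m-1)\int\psi^2\le\|g^{(m)}\|^2 .$$
For complex $\zeta$ with $|\zeta|>1$, put $u_\zeta=[g/(\zeta-x)]^{(k-1)}$. Summing a geometric series gives
$$\|u_\zeta\|\le\|u\|/(|\zeta|-1).\tag{5.10}$$

By Cauchy's formula, on any circle $|\zeta|=R'$ with $1<R'\le R$,
$$w:=(\varphi g)^{(k-1)}=\frac1{2\pi i}\oint\varphi(\zeta)u_\zeta\,d\zeta .\tag{5.11}$$
By Leibniz's rule,
$$u'=(\zeta-x)u_\zeta'-ku_\zeta=\operatorname{Op}(p_\zeta)u_\zeta,\qquad p_\zeta=i\xi(\zeta-x)-k+\tfrac12=i\xi(\zeta-z)+\tfrac12 .$$
In $p_\zeta$, replace $x$ by a smooth nondecreasing function that equals $x$ on $[-R,R]$ and is constant near $\pm\infty$. This puts $p_\zeta$ in $S^1$ and does not change its action on $u_\zeta$.

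*Step 2: localization to the disc.* Let $e\in S^m$, and suppose that $|p_\zeta|\ge\lambda/C$ on the support of $e$. Put
$$b_\zeta=\frac e{p_\zeta}-\frac{\{e,p_\zeta\}}{2ip_\zeta^2}.$$
By (W1), $\operatorname{Op}(b_\zeta)\operatorname{Op}(p_\zeta)$ has symbol $e$ modulo $S^{m-2}$. By (W2) and (5.10),
$$\operatorname{Op}(e)u_\zeta=\operatorname{Op}(b_\zeta)u'+O_{2-m}.\tag{5.12}$$

Call $e$ *exterior* if it vanishes for $|z|<R_1$, for some fixed $R_1\in(1,R)$. For such $e$, choose $R'\in(1,R_1)$. On the support of $e$, and for all $|\zeta|\le R'$,
$$|\xi(\zeta-z)|\ge(1-R'/R_1)\,|\xi z|\ge(1-R'/R_1)\max(k,|\xi|).$$
So for large $k$, (5.12) holds uniformly on $|\zeta|=R'$, and $b_\zeta$ is analytic in $\zeta$ inside this circle. Insert (5.12) into (5.11). The contour integral of $\varphi(\zeta)b_\zeta$ vanishes, and we obtain
$$\operatorname{Op}(e)w=O_{2-m},\qquad\operatorname{Op}(e)u=O_{2-m}.\tag{5.13}$$
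The second relation is the case $\varphi=1$. Taking $e=k(1-\chi)$ proves (5.7).

*Step 3: the symbol of $w'$.* Apply (5.12) with $e=\chi$ on the circle $|\zeta|=R$, where the lower bound on $p_\zeta$ again holds for large $k$. The zero of $p_\zeta$ is at $\zeta=z-1/(2i\xi)$. By the residue theorem,
$$\frac1{2\pi i}\oint\varphi(\zeta)b_\zeta\,d\zeta=b+b_1,\qquad b=\frac{\chi}{i\xi}\,\varphi\Big(z-\frac1{2i\xi}\Big)\in S^{-1},$$
where $b_1\in S^{-2}$ contains a derivative of $\chi$ and so is exterior. By (W1), (W2) and (5.13), both $\operatorname{Op}(b_1)u'$ and $\operatorname{Op}(1-\chi)w$ are $O_2$. Hence $w=\operatorname{Op}(b)u'+O_2$.

The operator $\partial\operatorname{Op}(b)\partial$ has symbol $-\xi^2b$ modulo $S^{-1}$, because the two Poisson brackets in (W1) cancel. A Taylor expansion of $\varphi$ then gives
$$(\varphi g)^{(k)}=w'=\operatorname{Op}(t)u+O_1,\qquad t=\chi\cdot\big[i\xi\varphi(z)-\tfrac12\varphi'(z)\big]\in S^1 .$$

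*Step 4: the quadratic form.* Extend $v$ to a smooth function with compact support. By (W2), $v\operatorname{Op}(t)u=O_{-1}$, so its inner product with an $O_1$ term is $O(\|u\|^2)$. Thus
$$\int v\,w'^2=\langle\operatorname{Op}(\bar t)\,v\operatorname{Op}(t)u,u\rangle+O(\|u\|^2).$$
By (W1), the operator on the right has symbol
$$v|t|^2+v\operatorname{Im}(\bar t_\xi t_x)+v'\operatorname{Im}(\bar t_\xi t)\pmod{S^0}.$$
Note that $\partial_\xi(i\xi\varphi)=i\varphi-k\varphi'/\xi$ and $\partial_x(i\xi\varphi)=i\xi\varphi'$. So where $\chi=1$ we have, modulo $S^0$,
$$\begin{aligned}|t|^2&=\xi^2|\varphi|^2-\xi\operatorname{Im}(\bar\varphi\varphi'),\\ \operatorname{Im}(\bar t_\xi t_x)&=\xi\operatorname{Im}(\bar\varphi\varphi')-k|\varphi'|^2,\\ \operatorname{Im}(\bar t_\xi t)&=-k\operatorname{Re}(\bar\varphi\varphi').\end{aligned}$$
The symbol is therefore $\chi\sigma$, plus a member of $S^0$, plus an exterior member of $S^2$. By (W2) and (5.13), the last two contribute $O(\|u\|^2)$. This proves (5.5). □
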